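# Sharp Convergence Rates for the Perturbed Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

The perturbed variation (PV) of Harel and Mannor is the least mass that must travel farther than $\epsilon$ to turn one distribution into another. We determine how fast its sample estimate converges, for every norm on $\mathbb R^d$ with $d\ge4$. The answer depends only on the smallest volume in which two unit balls at a given distance overlap. With $N$ samples, the rate is $N^{-1/d}$ for the maximum norm and $N^{-2/(d+1)}$ for the Euclidean norm. It holds for all boundedly supported distributions, on average over $\epsilon$ and at almost every $\epsilon$. It is sharp up to constants for the sample estimate, and at a fixed $\epsilon$ no estimator improves on it by more than a logarithmic factor. These results replace the $N^{-1/2}$ bound originally stated for the PV, which we show is false for $d\ge2$.

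## 1 Introduction

In many applications one asks whether two data sets come from nearly the same distribution, with small displacements of the data regarded as harmless. Harel and Mannor [1] proposed the PV for this purpose and showed that it can be estimated by a maximum matching. The same quantity determines the best accuracy of a classifier under adversarial attack [2, 3]. In both uses, we need to know how far the estimate can be from the truth.

The main theorem of [1] (Theorem 3; we refer throughout to the arXiv version) concerns the maximum norm. It asserts that, for all distributions, the error is $O\big(\sqrt{(\mathcal N+\log(1/\delta))/N}\big)$ with probability $1-\delta$, where $\mathcal N$ is the number of $\epsilon$-boxes covering the support.

This statement fails already in the plane. Let $U$ be uniform on $[0,\frac12]$, let $P$ be the law of $(U,\frac12-U)$, and let $Q$ be its translate by $(\epsilon,\epsilon)$. The PV is $0$. However, independent draws from $P$ and $Q$ are at distance $\epsilon+|U-U'|>\epsilon$ almost surely, so the estimate equals $1$ for every $N$.

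The faulty step in [1] is the lemma that bounds changes of the PV on a fine grid by changes of mass in the coarse $\epsilon$-boxes. Two point masses in adjacent boxes can have PV equal to $0$ or to $1$, with the same coarse masses.

We give a theorem that keeps the generality intended in [1], extends it to all norms, and has a matching lower bound. It requires no density and no smoothness of the norm. The main tool is a bound, free of logarithmic factors, on the number of essentially different pairs of sets at distance more than $\epsilon$.

## 2 The Perturbed Variation and Its Estimate

Fix $d\ge2$ and a norm on $\mathbb R^d$ with closed unit ball $K$. Volume, written $|\cdot|$, is normalized so that $|K|=1$. Unless stated otherwise, the constants $C,c$ and those implicit in $\lesssim$ depend only on $d$, and not on the norm.

For distributions $P$ and $Q$, let
$$\mathrm{PV}(\epsilon)=\inf \mathbb P\big(\|X-Y\|>\epsilon\big),$$
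where the infimum is over couplings of $X\sim P$ and $Y\sim Q$. We assume that both supports lie in a union $\Omega$ of $\mathcal N$ closed balls of radius $\epsilon$.

Given independent i.i.d. samples of sizes $n$ and $m$, let $\widehat{\mathrm{PV}}(\epsilon)$ be the PV of the empirical measures $P_n,Q_m$. For $n=m$ this is the matching estimate of [1]. Put
$$N=\min(n,m),\qquad \kappa=\mathcal N/N .$$

A pair $I=(A,B)$ of Borel subsets of $\Omega$ is *$\rho$-separated* if $\|a-b\|>\rho$ for all $a\in A$, $b\in B$. Write $\Phi(I)=P(A)+Q(B)$ and $\hat\Phi(I)=P_n(A)+Q_m(B)$. Strassen's theorem [4] states that
$$1+\mathrm{PV}(\rho)=\sup\{\Phi(I): I\text{ is }\rho\text{-separated}\}.\tag{1}$$
The same identity relates $\widehat{\mathrm{PV}}$ and $\hat\Phi$, and there the supremum is attained.

### 2.1 Regular Radii

In the counterexample, the PV jumps at $\epsilon$. The following condition excludes such radii.

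**Definition 1.** Let $\omega(t)=\mathrm{PV}((1-t)\epsilon)-\mathrm{PV}(\epsilon)$. For $L\ge1$, the pair $(P,Q)$ is *$L$-regular at $\epsilon$* if $\omega(t)\le Lt$ for all $t\in(0,1)$.

Every pair is $L$-regular, for some finite $L$, at almost every radius. If one of the two distributions has density at most $\Lambda/(\mathcal N\epsilon^d)$, then the pair is regular at $\epsilon$ with $L=\max(1,d2^d\Lambda)$. Both facts are proved in Appendix A.2.

### 2.2 The Overlap Profile of a Norm

**Definition 2.** For $x\in K$ and $t\in(0,1]$, let
$$M(x)=\{w:\|x+w\|\le1,\ \|x-w\|\le1\},\qquad v(t)=\min_{\|x\|=1-t}|M(x)|.$$
We write $r$ for the inverse function of $v$, and $h(t)=t/v(t)$.

Thus $v(t)$ is the smallest overlap of two unit balls whose centers are $2(1-t)$ apart. Lemma 8 shows that $v$ is an increasing bijection of $(0,1]$, and that $y^{2/(d+1)}\lesssim r(y)\le y^{1/d}$.

## 3 Related Work

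Bhagoji, Cullina and Mittal [2] and Pydi and Jog [3] showed that the optimal adversarial risk for two equally likely classes and budget $\epsilon/2$ is $(1-\mathrm{PV}(\epsilon))/2$. Our rates therefore apply to that risk.

The closest work on estimation is by Jog [5], who used reverse isoperimetric inequalities to bound the sample complexity for Gaussian-smoothed distributions. Under such regularity, rounding to a grid of width $t\epsilon$ gives an error of order $t+\sqrt{\kappa t^{-d}}$, and hence the rate $\kappa^{1/(d+2)}$. We know of no better valid general rate for this cost. Kim and Kwon [6] recently proved limit theorems and generalization bounds for adversarial risks, but they replace the hard threshold by a regular cost.

For continuous transport costs, sharp rates follow from the regularity of the dual potentials [7, 8]. Kato and Wang [9] refine these rates by matching midpoints of transported pairs. Our argument also uses intermediate points of segments. The PV cost is discontinuous, so these results do not apply to it. Our minimax bound follows the strategy of Niles-Weed and Rigollet [10], which is to embed the estimation of total variation [11, 12].

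The exponents $1/d$ and $2/(d+1)$ are familiar from empirical processes indexed by monotone sets and by convex sets under bounded densities [13, 14]. The new points here are arbitrary norms and arbitrary distributions. The sets $M(x)$ are centered Macbeath regions, and their comparison with caps and the use of maximal disjoint families are classical [15]. Covering independent sets by a few containers goes back to Kleitman and Winston [16]. Lemma 9 is a form of the Kneser–Stachó inequality [17].

## 4 Analysis

All proofs are in the supplementary material. We begin with the main result.

**Theorem 3.** *Let $d\ge4$, let the norm be arbitrary, and let $\kappa\le1$.*

*(a) For all $P$ and $Q$ supported in $\Omega$,*
$$\frac1\epsilon\int_\epsilon^{2\epsilon}\mathbb E\big|\widehat{\mathrm{PV}}(\rho)-\mathrm{PV}(\rho)\big|\,d\rho\ \lesssim\ r(\kappa).$$

*(b) If $(P,Q)$ is $L$-regular at $\epsilon$, then*
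$$\mathbb E\big|\widehat{\mathrm{PV}}(\epsilon)-\mathrm{PV}(\epsilon)\big|\ \lesssim\ \min\{1,\ L\,r(\kappa/L)\}.$$
*Moreover, for $\delta\in(0,1)$ and $\eta=\sqrt{\log(2/\delta)/N}$, with probability at least $1-\delta$,*
$$-\eta\ \le\ \widehat{\mathrm{PV}}(\epsilon)-\mathrm{PV}(\epsilon)\ \le\ \eta+CL\,r(\kappa/L).$$

For the $\ell_p$ norms the profile can be computed, and we can also treat low dimensions.

**Corollary 4.** *For an $L$-regular pair and $\kappa\le1$, the expected error is bounded as follows, up to constants depending on $d,p,L$.*

| Norm | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|
| $\ell_1,\ \ell_\infty$ | $\sqrt\kappa\,\log(e/\kappa)$ | $\kappa^{1/3}$ | $\kappa^{1/d}$ |
| $\ell_p,\ 1<p<2$ | $\sqrt\kappa$ | $\kappa^{p/(p+2)}$ | $\kappa^{p/(p+d-1)}$ |
| $\ell_p,\ 2\le p<\infty$ | $\sqrt\kappa$ | $\sqrt\kappa\,\log(e/\kappa)$ | $\kappa^{2/(d+1)}$ |

The next theorem shows that the expectation bounds of Theorem 3 are sharp for each norm, jointly in $N$, $\mathcal N$ and $L$.

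**Theorem 5.** *Let $d\ge2$, let the norm be arbitrary, let $L\ge1$, and let $n=m=N\ge\mathcal N\ge C$. Among pairs supported in $\mathcal N$ balls of radius $\epsilon$, the following hold.*

*(a) Some pair satisfies $\mathbb E\widehat{\mathrm{PV}}(\rho)-\mathrm{PV}(\rho)\gtrsim r(\kappa)$ for every $\rho\in[\epsilon,2\epsilon]$.*

*(b) Some $L$-regular pair, with densities at most $CL/(\mathcal N\epsilon^d)$, has $\mathrm{PV}(\epsilon)=0$ and*
$$\mathbb E\widehat{\mathrm{PV}}(\epsilon)\gtrsim\min\{1,\ L\,r(\kappa/L)\}.$$

*(c) For every estimator $T$, some $L$-regular pair satisfies*
$$\mathbb E|T-\mathrm{PV}(\epsilon)|\gtrsim\min\Big\{1,\ L\,r\Big(\frac{\kappa}{L\log N}\Big)\Big\}.$$

By (b), the bound stated in [1] fails even for bounded densities when $d\ge3$. Letting $L\to\infty$ in (c) shows that no estimator is uniformly consistent at a fixed radius, for any norm and any $d\ge2$. Some averaging or regularity is therefore necessary.

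The entries $\sqrt\kappa$ in Corollary 4 are also sharp. If $P=Q$ is uniform on $\mathcal N\ge2$ distant points, then $\widehat{\mathrm{PV}}$ is an empirical total variation distance, whose mean has order $\sqrt\kappa$.

Our upper bounds all come from one inequality, which assumes no regularity.

**Theorem 6.** *Let $d\ge2$ and $t_j=2^{-j}$. For every norm, all $P,Q$ supported in $\Omega$, and every integer $J\ge1$,*
$$0\le\mathbb E\widehat{\mathrm{PV}}(\epsilon)-\mathrm{PV}(\epsilon)\le\omega(t_J)+C\Big(\sqrt\kappa+\sum_{j=1}^{J-1}\sqrt{\kappa\,h(t_j)\,\omega(t_j)}+\kappa\,h(t_J)\Big).$$
*For $\eta>0$, each of the events $\pm(\widehat{\mathrm{PV}}(\epsilon)-\mathbb E\widehat{\mathrm{PV}}(\epsilon))>\eta$ has probability at most $e^{-N\eta^2}$.*

The term $\sqrt\kappa$ is the one found in [1]. The other terms account for the dependence of the PV on the radius.

## 5 Statistical Inference

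Two tests are proposed in [1], and Theorem 6 affects both.

The first has null hypothesis $\mathrm{PV}(\epsilon)\le\theta$, with $\theta<1$. In the example of Section 1, it rejects a true null with probability one for large $N$. A slightly larger radius repairs it. For $t=2^{-J}$, reject when
$$\widehat{\mathrm{PV}}\Big(\frac{\epsilon}{1-t}\Big)>\theta+C\sqrt{\kappa h(t)}+\sqrt{\log(1/\alpha)/N}.$$
This test has level $\alpha$ for all $P,Q$. If $\kappa h(t)>1$ it never rejects. Otherwise, apply Theorem 6 at radius $\epsilon/(1-t)$, bound $\omega(t_j)$ by $1$ inside the sum, and use (3) below.

The second test has null hypothesis $\mathrm{PV}(\epsilon)\ge\theta$. Since the bias is nonnegative, rejecting when $\widehat{\mathrm{PV}}(\epsilon)<\theta-\sqrt{\log(1/\alpha)/N}$ has level $\alpha$. This threshold, unlike the one in [1], does not depend on the dimension.

## 6 Discussion

For $d\ge4$, the worst-case error of the empirical PV is determined, up to constants, by the overlap profile of the norm. The maximum norm has the slowest possible rate and the Euclidean norm the fastest.

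Some questions remain. The minimax lower bound has $N\log N$ where the upper bound has $N$, a gap that also appears for Wasserstein distances [9, 10]. Two entries of Corollary 4 are determined only up to a logarithm. Finally, we have not computed the dimensional constants, which practical use of the first test would require.

## A Supplementary Material

By scaling, we take $\epsilon=1$ throughout. Set operations on pairs are componentwise.

### A.1 Proof of Theorem 6

We use four lemmas, which are proved in Appendix A.3. A *cap* is the intersection of $K$ with a closed half-space.

**Lemma 7.** *Let $t\in(0,1]$, and let $x$ satisfy $\|x\|=1-t$ and $|M(x)|=v(t)$.*

*(i) There are $z_1,\dots,z_k\in\frac16K$, with $k\gtrsim h(t)$, such that $\|x+z_j-z_i\|>1$ whenever $i\ne j$.*

*(ii) Some cap $\Gamma$ with $|\Gamma|\lesssim v(t)$ contains a translate of $\frac t2K$.*

**Lemma 8.** *The function $v$ is an increasing bijection of $(0,1]$, and $|M(x)|\ge v(t)$ whenever $\|x\|\le1-t$. For $\lambda,t\in(0,1]$,*
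$$\lambda^dv(t)\le v(\lambda t)\lesssim\lambda^{(d+1)/2}v(t).\tag{2}$$

Since $d\ge2$, it follows from (2) that
$$h(t)\gtrsim t^{-1/2},\qquad h(t/2)\lesssim h(t),\qquad\sum_{j=0}^Jh(t_j)^{s}\lesssim h(t_J)^{s}\quad\text{for }s\in\{\tfrac12,1\},\tag{3}$$
and that
$$r(y)\gtrsim y^{2/(d+1)},\qquad r(\lambda y)\le\lambda^{1/d}r(y).\tag{4}$$

**Lemma 9.** *For $A\subset\Omega$, $0<s\le1$ and $w>0$,*
$$|\{z:s-w\le\operatorname{dist}(z,A)\le s\}|\le d2^d\mathcal Nw/s.$$

**Lemma 10 (Containers).** *There are finite families of pairs $\mathcal C_0=\{(\Omega,\Omega)\},\mathcal C_1,\mathcal C_2,\dots$ such that, for every $j\ge1$:*

*(i) each member of $\mathcal C_j$ is $(1-t_j)$-separated and lies in a designated member of $\mathcal C_{j-1}$, its parent;*

*(ii) every $1$-separated pair lies in a member of $\mathcal C_j$;*

*(iii) $\log\#\mathcal C_j\lesssim\mathcal Nh(t_j)$.*

*Proof of Theorem 6.* The bias is nonnegative by (1), because $\mathbb E\hat\Phi(I)=\Phi(I)$. Changing one observation changes $\widehat{\mathrm{PV}}$ by at most $1/n$ or $1/m$. McDiarmid's inequality then gives the tail bounds, as in [1, Theorem 5]. It remains to bound the bias from above.

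For a fixed pair $G$ and $\lambda\ge0$, the inequality $e^{-u}\le1-u+u^2/2$ for $u\ge0$ gives
$$\mathbb E\,e^{\lambda(\Phi(G)-\hat\Phi(G))}\le e^{\lambda^2\Phi(G)/(2N)}.$$
Hence $(\Phi(G)-\hat\Phi(G))_+/\sqrt{\Phi(G)}$, with $0/0=0$, exceeds $s$ with probability at most $e^{-Ns^2/2}$. Let $\xi_j$ be the maximum of this ratio over the pairs $G=\operatorname{parent}(I)\setminus I$ with $I\in\mathcal C_{j+1}$. Integrating the union bound gives
$$\mathbb E\xi_j^2\le\frac{2(1+\log\#\mathcal C_{j+1})}{N}\lesssim\kappa h(t_j).\tag{5}$$

Take a $1$-separated pair that maximizes $\hat\Phi$. Let $I_J\in\mathcal C_J$ contain it, and let $I_J\subset\dots\subset I_0$ be the chain of parents. Put $G_j=I_j\setminus I_{j+1}$ and
$$D=1+\mathrm{PV}(1)+\omega(t_J)-\Phi(I_J).$$
By (1), $\Phi(I_j)\le1+\mathrm{PV}(1)+\omega(t_j)$ for $j\ge1$. Therefore $D\ge0$, and for $1\le j<J$,
$$\Phi(G_j)\le\Phi(I_j)-\Phi(I_J)\le\omega(t_j)+D.$$
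This inequality takes the place of a density assumption.

We also have $\Phi(G_0)\le2$ and $\hat\Phi(I_0)=\Phi(I_0)$. Since $1+\widehat{\mathrm{PV}}(1)\le\hat\Phi(I_J)$, telescoping gives
$$\begin{aligned}
\widehat{\mathrm{PV}}(1)-\mathrm{PV}(1)&\le\omega(t_J)-D+\sum_{j=0}^{J-1}\big(\Phi(G_j)-\hat\Phi(G_j)\big)\\
&\le\omega(t_J)+\sqrt2\,\xi_0+\sum_{j=1}^{J-1}\xi_j\sqrt{\omega(t_j)}+\sqrt D\sum_{j=1}^{J-1}\xi_j-D\\
&\le\omega(t_J)+\sqrt2\,\xi_0+\sum_{j=1}^{J-1}\xi_j\sqrt{\omega(t_j)}+\frac14\Big(\sum_{j=1}^{J-1}\xi_j\Big)^2.
\end{aligned}$$
Take expectations and apply (5). By the triangle inequality in $L^2$ and (3), the last term has mean at most $C\kappa h(t_J)$. ∎

### A.2 Proofs of Theorem 3 and Corollary 4

*Proof of Theorem 3(b).* We use only that $v(\lambda t)\lesssim\lambda^\gamma v(t)$ for some $\gamma>2$. For $d\ge4$, (2) gives this with $\gamma=(d+1)/2$.

Let $t_*=r(\kappa/L)$, so that $\kappa=Lv(t_*)$. Choose $J\ge1$ with $t_*/2\le t_J<t_*$. Then $\omega(t_J)\le Lt_*$, and $\kappa h(t_J)\le2^dLt_*$ by (2). For $0\le j<J$ we have $t_j\ge t_*$, so
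$$\sqrt{\kappa h(t_j)Lt_j}=Lt_j\sqrt{v(t_*)/v(t_j)}\lesssim Lt_*\,(t_*/t_j)^{\gamma/2-1}.$$
These terms sum to at most $CLt_*$. The term with $j=0$ equals $\sqrt{\kappa L}$, which dominates both $\sqrt\kappa$ and $N^{-1/2}$. Both claims now follow from Theorem 6 and the trivial bound $1$. ∎

*Proof of Theorem 3(a).* The function $\rho\mapsto-\mathrm{PV}(\rho)$ is nondecreasing, and its Stieltjes measure $\nu$ has mass at most $1$. Let
$$\nu^*(\rho)=\sup_{s>0}\frac{\nu([\rho-s,\rho+s])}{2s}.$$
Whenever $L(\rho)=\max\{1,2\rho\,\nu^*(\rho)\}$ is finite, the pair is $L(\rho)$-regular at $\rho$. By the Hardy–Littlewood maximal inequality, the set $\{\nu^*>\lambda\}$ has length at most $C/\lambda$. Thus $L(\rho)$ is finite almost everywhere, and $\int_1^2L(\rho)^{1-1/d}\,d\rho\lesssim1$.

For $\rho\ge1$ the supports are covered by $\mathcal N$ balls of radius $\rho$. By part (b) and (4), the expected error at $\rho$ is at most $CL(\rho)^{1-1/d}r(\kappa)$. Integrating over $\rho$ proves the claim. ∎

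*Regularity under a bounded density.* Suppose that $P$ has density at most $\Lambda/\mathcal N$. Given a $(1-t)$-separated pair $(A,B)$, delete from $A$ the points with $\operatorname{dist}(\cdot,B)\le1$. The resulting pair is $1$-separated, and by Lemma 9 the deleted mass is at most $d2^d\Lambda t$. Hence $\omega(t)\le d2^d\Lambda t$ by (1).

*Proof of Corollary 4.* Constants may now depend on $p$. For $p=\infty$, the set $M(x)$ is a box with half-sides $1-|x_i|$, so $v(t)=t^\gamma$ with $\gamma=d$.

For $p<\infty$, put $s=\min(p,2)$ and $\gamma=1+(d-1)/s$. We claim that $v(t)\asymp t^\gamma$. For $p\ge2$ the upper bound follows from (2). For $p<2$, every $w\in M((1-t)e_1)$ has $|w_1|\le t$ and $|w_i|^p\le pt$ for $i>1$, which gives the upper bound.

For the lower bound, we may assume $\|x\|=1-t\ge\frac12$. The modulus of smoothness of $\ell_p$ has power type $s$, so
$$\|x+w\|+\|x-w\|\le2\|x\|+C\|w\|^s.$$
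Let $H$ be the kernel of a norming functional of $x$. For $w\in H$, both terms on the left are at least $\|x\|$, so each is at most $\|x\|+C\|w\|^s$. Thus $M(x)$ contains $ct^{1/s}K\cap H$ and $\pm tx/\|x\|$. Their convex hull has volume $\gtrsim t^\gamma$, which proves the claim.

If $\gamma>2$, the proof of Theorem 3(b) applies unchanged. If $\gamma\le2$, choose the same $J$, which is $O(\log(eL/\kappa))$. The $j$th term in Theorem 6 is then $O(\sqrt{\kappa L}\,t_j^{1-\gamma/2})$, and $Lt_*\lesssim\sqrt{\kappa L}$. The total is $O(J\sqrt{\kappa L})$ for $\gamma=2$ and $O(\sqrt{\kappa L})$ for $\gamma<2$. ∎

### A.3 Proofs of Lemmas 7–10

*Proof of Lemma 7.* Choose a hyperplane through the interior point $x$ that cuts off a cap of least volume. By Dupin's theorem (see [18]), $x$ is the centroid of the section of $K$ by this hyperplane. Write the hyperplane as $x+H$, where $H=\ker\ell$, $\max_K\ell=1$ and $\ell(x)\ge0$. Fix $u\in K$ with $\ell(u)=1$.

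Normalize the area $\sigma$ on translates of $H$ so that $|E|=\int\sigma(E\cap\{\ell=s\})\,ds$. By Brunn's theorem and symmetry, $\sigma(K\cap\{\ell=s\})$ is nonincreasing in $|s|$. In particular, $\sigma(K\cap H)\ge\frac12$.

Let $F=(K-x)\cap H$ and $F_0=F\cap(-F)=M(x)\cap H$. The $(d-1)$-dimensional convex body $F$ has centroid $0$, so Minkowski's inclusion gives $-F\subset(d-1)F$. Hence $F\subset(d-1)F_0$. Since $M(x)$ contains the convex hull of $F_0$ and $\pm tu$,
$$\sigma(F_0)\le\frac{d\,v(t)}{2t}.\tag{6}$$

(i) Take a maximal set of points $z_i\in\frac16K\cap H$ whose pairwise differences lie outside $(d-1)F_0$. These differences lie in $H\setminus F$, so $\|x+z_j-z_i\|>1$. By maximality, the sets $z_i+(d-1)F_0$ cover $\frac16K\cap H$. Comparing areas and using (6) gives $k\gtrsim t/v(t)$.

(ii) Let $\Gamma=K\cap\{\ell\ge\ell(x)\}$. Since $\ell(x)\le1-t$, this cap contains $(1-\frac t2)u+\frac t2K$. The vector $w=\ell(x)u-x$ lies in $F$, so $x-w/(d-1)\in K$. Taking norms in the identity
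$$x=\frac1d\,\ell(x)u+\frac{d-1}{d}\Big(x-\frac{w}{d-1}\Big)$$
gives $\ell(x)\ge1-dt$. Therefore $|\Gamma|\le dt\,\sigma(F)\lesssim v(t)$, by (6). ∎

*Proof of Lemma 8.* Convexity of $K$ gives
$$M((1-\lambda)x+\lambda x')\supset(1-\lambda)M(x)+\lambda M(x').$$
By the Brunn–Minkowski inequality, $|M(x)|^{1/d}$ is concave on $K$. It is also even, so it is nonincreasing along rays from $0$. It follows that the minimum defining $v$ is attained, that $|M(x)|\ge v(t)$ for $\|x\|\le1-t$, and that $v^{1/d}$ is nonnegative, concave and nondecreasing. This gives the first inequality in (2).

For the second, let $\lambda<1$ and take $\Gamma$ from Lemma 7. By John's theorem, there are a Euclidean norm $\|\cdot\|_E$ and a point $o$ such that $B_E(o,1)\subset\Gamma\subset B_E(o,d)$. Let $e$ be the unit normal to the base of $\Gamma$, pointing into $\Gamma$. Put $R=d^2$ and $o'=o-Re$. Every point $y$ of the base has $\langle y-o,e\rangle\le-1$, so
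$$\|y-o'\|_E^2\le d^2-2R+R^2\le R^2.$$

Let $z$ be a point of $\Gamma$ farthest from $o'$. Its distance $R'$ from $o'$ lies in $[R+1,R+d]$. The half-space
$$Z=\{y:\langle y-o',z-o'\rangle\ge R'(R'-\lambda)\}$$
contains $z$ and misses the base. By convexity, $K\cap Z\subset\Gamma$. So $K\cap Z$ lies in a cap of height $\lambda$ of the ball $B_E(o',R')$, and
$$|K\cap Z|\lesssim\lambda^{(d+1)/2}|B_E(o,1)|\lesssim\lambda^{(d+1)/2}v(t).$$

On the other hand, $K\cap Z$ contains $z+\frac{\lambda}{2d}(\Gamma-z)$, and hence a ball $x'+\frac{\lambda t}{4d}K$. Thus $\|x'\|\le1-\frac{\lambda t}{4d}$. The set $x'+M(x')\subset K$ is symmetric about $x'\in Z$, so at least half of it lies in $Z$. Therefore
$$v(\lambda t)\le(4d)^d\,v\Big(\frac{\lambda t}{4d}\Big)\le2(4d)^d\,|K\cap Z|,$$
which proves (2).

Finally, $v(1)=1$ and $t^d\le v(t)<1$ for $t<1$, while $v(0+)=0$ by (2). Concavity of $v^{1/d}$ now shows that $v$ is an increasing bijection. ∎

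*Proof of Lemma 9.* Let $f(s)=|\{z:\operatorname{dist}(z,A)<s\}|$. Suppose first that $A$ is finite. Assign each $z$ to its nearest point of $A$, breaking ties by a fixed order. By the triangle inequality, each cell is star-shaped about its point of $A$. Contracting each cell towards that point gives $f(\lambda s)\ge\lambda^df(s)$ for $\lambda\le1$.

This inequality extends to any $A$ by exhausting a countable dense subset. It implies that $f$ is continuous, so the positive level sets of the distance are null. For $w<s$, the shell therefore has volume at most $f(s)(1-(1-w/s)^d)\le f(s)\,dw/s$. For $w\ge s$ the last bound is trivial. Finally, $f(s)\le2^d\mathcal N$. ∎

*Proof of Lemma 10.* We construct $\mathcal C_j$ by induction. Put $t=t_j$ and $\tau=t/5$. Take a $\tau$-net $X\subset\Omega$ with $\#X\le\mathcal N(3/\tau)^d$, and a Borel map $\pi:\Omega\to X$ that moves points by at most $\tau$. Applying $\pi$ or $\pi^{-1}$ to a pair lowers its separation by at most $2\tau$.

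For $j=1$, take all pairs $\pi^{-1}\pi I$ with $I$ $1$-separated. There are at most $4^{\#X}\le e^{C\mathcal N}$ of them.

Now let $j\ge2$ and fix $I'\in\mathcal C_{j-1}$. Put $(A',B')=\pi I'$ and $\rho=1-2\tau\ge0.9$. The pair $(A',B')$ is $(\rho-10\tau)$-separated.

*Step 1: a random container.* Define
$$\Sigma_i=\{z:i\rho/3-10\tau\le\operatorname{dist}(z,A')\le i\rho/3\}\quad(i=1,2),\qquad\beta=(\rho/6)^dv(\tau).$$
By Lemma 9 and (2), the number $q=(|\Sigma_1|+|\Sigma_2|)/\beta$ satisfies $q\lesssim\mathcal Nh(t)$.

Let $S$ be a Poisson process of intensity $1/\beta$ on $\Sigma_1$, and put
$$B''=\{b\in B':\operatorname{dist}(b,S)>2\rho/3\},\qquad A''=\{a\in A':\operatorname{dist}(a,B'')>\rho-\tau\}.$$
The pair $(A'',B'')$ is always $(\rho-\tau)$-separated. We claim that it contains any fixed $\rho$-separated pair $(A,B)\subset(A',B')$ with probability at least $e^{-q}$.

*Step 2: proof of the claim.* Call $e=(a,b)\in A\times B'$ an *edge* if $\|b-a\|\le\rho-\tau$. For an edge, put $x_e=(b-a)/\rho$, so that $\|x_e\|\le1-\tau$, and define
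$$W_e=a+\tfrac\rho3x_e+\tfrac\rho6M(x_e),\qquad V_e=a+\tfrac{2\rho}3x_e+\tfrac\rho6M(x_e).$$
Both sets have volume at least $\beta$. For all $w\in W_e$ and $z\in V_e$, the vectors $w-a$, $z-w$ and $b-z$ lie in $\frac\rho3(x_e+M(x_e))$. Hence
$$\|w-a\|\le\rho/3,\qquad\|z-w\|\le\rho/3,\qquad\|b-z\|\le\rho/3.\tag{7}$$
Since $\operatorname{dist}(b,A')>\rho-10\tau$, it follows that $W_e\subset\Sigma_1$ and $V_e\subset\Sigma_2$.

Choose a maximal family of edges $e_1,\dots,e_k$ whose sets $V_{e_i}$ are pairwise disjoint. Then $k\le|\Sigma_2|/\beta$. Let $\mathcal E$ be the event that $S$ meets every $W_{e_i}$ and has no point outside their union.

The $k$ hitting events are increasing, so they are positively correlated by the Harris inequality for Poisson processes [19]. They are independent of the process outside the union. Therefore
$$\mathbb P(\mathcal E)\ge(1-e^{-1})^k\,e^{-|\Sigma_1|/\beta}\ge e^{-q}.$$

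Suppose that $\mathcal E$ occurs. By (7), every point of $S$ is within $\rho/3$ of $A$, and so is farther than $2\rho/3$ from $B$. Thus $B\subset B''$.

Next, let $e=(a,b)$ be any edge. By maximality, there is a point $z\in V_e\cap V_{e_i}$ for some $i$. Take $w\in S\cap W_{e_i}$. Applying (7) to $e$ and to $e_i$ gives
$$\|b-w\|\le\|b-z\|+\|z-w\|\le2\rho/3,$$
so $b\notin B''$. No edge ends in $B''$, which means that $A\subset A''$. This proves the claim.

*Step 3: a deterministic family.* Take $T=\lceil2e^q\#X\rceil$ independent copies of $(A'',B'')$. There are at most $4^{\#X}$ pairs $(A,B)$, and each is missed by all copies with probability at most $e^{-2\#X}$. So some realization of the copies covers them all.

Let the children of $I'$ be the pairs $I'\cap\pi^{-1}(A'',B'')$ from this realization, and let $\mathcal C_j$ consist of the children of all $I'\in\mathcal C_{j-1}$. Each child is $(\rho-3\tau)$-separated, and $\rho-3\tau=1-t$. This gives (i).

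If $I\subset I'$ is $1$-separated, then $\pi I$ is $\rho$-separated, so $I$ lies in a child of $I'$. This gives (ii).

Finally, $\log T\lesssim q+\log(\mathcal N/t)\lesssim\mathcal Nh(t)$ by (3). Summing over the levels, again by (3), gives (iii). ∎

### A.4 Proof of Theorem 5

*Proof of (a).* Apply Lemma 7 with $t=r(\kappa)/2\le\frac12$, and let $u=x/\|x\|$. For $0\le s\le1-t$ and $i\ne j$, the triangle inequality gives $\|su+z_j-z_i\|>s+t$.

Take $\lfloor\mathcal N/9^d\rfloor$ distant translates of the set $\{8z_i\}$, and call the resulting points $y_1,\dots,y_k$. Then $k\gtrsim\mathcal Nh(t)\ge Nt$, and
$$\|su+y_j-y_i\|>s+8t\qquad(0\le s\le4,\ i\ne j).\tag{8}$$
Let $P$ be the law of $y_i-\alpha u$ and $Q$ the law of $y_i+\beta u$, where $i$ is uniform and $\alpha,\beta$ are uniform on $[0,2]$. The segments of each translate fit in a ball of radius $4$, which is covered by $9^d$ unit balls.

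Fix $\rho\in[1,2]$. Coupling equal indices, with $\beta=\rho-\alpha$ when $\alpha\le\rho$, shows that $\mathrm{PV}(\rho)\le1-\rho/2$.

Let $t'=\min(t,k/N)\gtrsim t$. By (8), for any choice of $\theta_i\in\{0,t'\}$, the sets
$$A=\bigcup_i\{y_i-\alpha u:\theta_i<\alpha\le2\},\qquad B=\bigcup_i\{y_i+\beta u:\rho-\theta_i<\beta\le2\}$$
form a $\rho$-separated pair. When all $\theta_i$ vanish, $\mathbb E\hat\Phi(A,B)-1=1-\rho/2$.

Now set $\theta_i=t'$ exactly when no observation from $P$ has index $i$ and $\alpha\le t'$. This loses no $P_n$-mass. With $q=t'/(2k)\le1/(2N)$, the expected gain in $Q_m$-mass is $kq(1-q)^N\ge t'/4$. By (1), $\mathbb E\widehat{\mathrm{PV}}(\rho)-\mathrm{PV}(\rho)\ge t'/4\gtrsim r(\kappa)$. ∎

*A construction for (b) and (c).* Given $t$, take $x$ and $z_i$ from Lemma 7, and define subsets of $K$ by
$$U_i=\tfrac32z_i-\tfrac12x+\tfrac14M(x),\qquad U_i'=U_i+x.$$
A vector from $U_i$ to $U_j'$ has the form $y=x+\frac32(z_j-z_i)+\frac12w$ with $w\in M(x)$. If $i=j$, then $\|y\|\le1-t/2$. If $i\ne j$, then $\|y\|>1$, since otherwise
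$$x+z_j-z_i=\tfrac23y+\tfrac13(x-w)\in K.$$
In particular, the sets $U_i$ are pairwise disjoint, and so are the sets $U'_i$.

Take $\lfloor\mathcal N/2\rfloor$ distant copies of this configuration. They provide $k\ge c_1\mathcal Nh(t)$ pairs $(U_i,U_i')$, where $c_1\in(0,1]$ depends only on $d$. Let $R$ be the uniform distribution on $\lfloor\mathcal N/2\rfloor$ further distant unit balls. For probability vectors $p,q$ on $k$ symbols and $0<\mu\le\min(1,Lt/2)$, put
$$P=(1-\mu)R+\mu\sum_ip_i\operatorname{Unif}(U_i),\qquad Q=(1-\mu)R+\mu\sum_iq_i\operatorname{Unif}(U_i').$$
For $\rho\in[1-t/2,1]$, the mass of $U_i$ can move at no cost to $U_i'$ and to no other part of the support of $Q$. Hence $\mathrm{PV}(\rho)=\mu\,\mathrm{TV}(p,q)$. For smaller $\rho$, we have $\mathrm{PV}(\rho)\le\mu$. Thus $(P,Q)$ is $L$-regular at $1$.

*Proof of (b).* Take $t=r(\kappa/L)$, so that $k\ge c_1LNt$. Let $p=q$ be uniform, and let $\mu=\frac{c_1}2\min(1,Lt)$. Then $\mathrm{PV}(1)=0$ and $N\mu/k\le\frac12$. The density on each $U_i$ or $U_i'$ is $4^d\mu/(kv(t))\lesssim L/\mathcal N$, and that of $R$ is at most $3/\mathcal N$.

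An observation in $U_i$ is unmatched whenever $U_i'$ contains no observation from $Q$. Therefore
$$\mathbb E\widehat{\mathrm{PV}}(1)\ge\mu(1-\mu/k)^N\ge\mu/2.\qquad∎$$

*Proof of (c).* We use the following result [11, 12]. There are absolute constants $c_0>0$ and $k_0$ such that, for $k\ge k_0$, every (possibly randomized) estimator of $\mathrm{TV}(p,q)$ from $n_0=\lfloor c_0k/\log k\rfloor$ draws of each distribution has expected error at least $c_0$ for some $p,q$ on $k$ symbols.

Take $t=r(\kappa/(L\log N))$ and $b=\min(1,Lt)$. The construction provides at least $c_1LtN\log N$ pairs, of which we keep $k=\lfloor c_1bN\log N\rfloor$. By (4), $b\gtrsim(N\log N)^{-2/3}$. So for $N\ge C$ we have $k\ge k_0$, $\log k\le2\log N$ and $n_0\gtrsim bN$. Let $\mu=c_2b$, with $c_2\le\frac12$ small enough that $2N\mu/n_0\le c_0/2$.

Given $n_0$ draws from each of $p$ and $q$, simulate $N$ draws from each of $P$ and $Q$. One of the given draws is used whenever the mixture component of weight $\mu$ is selected. By Markov's inequality, the supply runs out with probability at most $2N\mu/n_0\le c_0/2$. In that case output $0$, and otherwise output $T/\mu$.

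This estimates $\mathrm{TV}(p,q)$ with expected error at most $\mu^{-1}\mathbb E|T-\mathrm{PV}(1)|+c_0/2$. Hence, for some $p$ and $q$,
$$\mathbb E|T-\mathrm{PV}(1)|\ge c_0\mu/2\gtrsim b.\qquad∎$$
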